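# Optimal Hierarchical Classification with One Bit per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the generalized tree distance loss, the optimal prediction is the deepest label whose superclass is correct with probability at least $\frac{1+c}{2}$. Its known reduction to binary classification uses one binary label per node of the hierarchy. A deployed classifier often receives only one of these labels, namely whether its predicted superclass was correct. In this paper, we determine the price of this restriction, up to universal constants, for every tree and every penalty $c\in[0,1)$. Against $N$ arbitrary classifiers and $T$ adversarial examples, the minimax regret is of order
$$\sqrt{(1-c)(h^2+B)\,T\log N}+(1-c)B\log N,$$
where $h$ is the depth and $B$ is an explicit quantity of order at most depth times branching factor. The upper bound always holds, and the lower bound holds in a broad range of $N$ and $T$. The number of labels, which can be exponential in $h$, does not appear. For i.i.d. data, we also find the minimax excess risk, whose leading term has the same order as with full labels on every tree. The online learner can simultaneously maintain the accuracy $\frac{1+c}{2}$, up to a vanishing error, without any assumption on the data. Our main tool is a regret transfer bound that involves a single sampled node.

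## 1 Introduction

Very large label spaces usually come with a hierarchy. Products and species are arranged in taxonomies, and the completions of a piece of text form a prefix tree whose size is exponential in its depth. A hierarchy lets a classifier give a coarse answer when it is unsure of a fine one. A basic question is whether it also makes the classifier easier to learn.

The tree distance loss is a standard metric for this task (Dekel et al., 2004). Ramaswamy et al. (2015) showed that its Bayes optimal prediction is the deepest label whose superclass has probability at least $\frac12$. Cao et al. (2024) added a level penalty $c$ that moves this threshold to $\frac{1+c}{2}$. For a tree with $K$ nodes, they wrote the resulting loss as a sum of $K-1$ binary losses, and derived consistent surrogates and regret transfer bounds from this sum.

That reduction needs all $K-1$ binary labels of an example, i.e., its exact class. A user who accepts or rejects a suggested category supplies just one of them. The same is true of an annotator who answers one yes/no question. In flat classification, such feedback has a price polynomial in $K$, which would be prohibitive for a deep hierarchy. Moreover, the accuracy $\frac{1+c}{2}$ is guaranteed only for the Bayes optimal classifier, which a misspecified model need not approach.

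In this paper, we show that the hierarchy removes the dependence on $K$, and we identify what replaces it. Our contributions are as follows:

- We determine the minimax online regret and the minimax excess risk under one-bit feedback, including their dependence on the tree and on $c$ (Theorem 1). On trees of bounded degree, one bit is as useful as the full label up to a constant factor, whatever the depth.
- We prove a regret transfer bound in which the sum over all nodes is replaced by one node, drawn from an explicit distribution (Theorem 2).
- We obtain a learner that competes with any finite class on any data sequence, and that meets the accuracy constraint on prescribed groups of inputs up to a vanishing error (Theorem 3).
- We prove matching lower bounds on each individual tree (Theorem 4). We also show that intermediate predictions and the condition $c\ge0$ are both essential (Theorem 5).

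## 2 Background: Generalized Tree Distance Loss and Partial Feedback

This section recalls the metric, defines the feedback model, and reviews earlier work.

**Notations:** Let $H$ be a rooted tree on $[K]$ with depth $h\ge1$, and let $D$ be the largest number of children of a node. As in Cao et al. (2024), every node can be a label or a prediction. Table 1 lists the remaining notation. Logarithms are natural, and $\mathrm{kl}(a,b)$ is the KL divergence between Bernoulli distributions. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

Table 1: Notation for the tree.

| Symbol | Meaning |
|---|---|
| $\mathrm{Lev}(u)$ | Level of $u$; the root has level $0$ |
| $C_u$, $T_u$ | Children of $u$; subtree (superclass) rooted at $u$ |
| $s_u(y)$ | $\mathbb I(y\in T_u)$ |
| $W_u(\eta)$ | $\sum_{y\in T_u}\eta_y$, for a label distribution $\eta\in\Delta^K$ |
| $h_u$ | Distance from the parent of $u$ to a deepest node of $T_u$ |

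**Generalized Tree Distance Loss:** Let $\ell_H$ be the path length in $H$. The loss of Cao et al. (2024) is $\ell_H^c(z,y)=\ell_H(z,y)+c\,\mathrm{Lev}(z)$. The root is always optimal for $c=1$, so we take $c\in[0,1)$ unless stated otherwise. Put
$$\tau=\frac{1+c}{2},\qquad \alpha=\frac{1-c}{2}.$$
We use their node-wise representation in the form
$$\ell_H^c(z,y)=\mathrm{Lev}(y)-2r(z,y),\qquad r(z,y)=\sum_{u\preceq z}\big(s_u(y)-\tau\big).\tag{1}$$
Here $u\preceq z$ ranges over the non-root nodes on the path from the root to $z$, including $z$. The identity holds because $\sum_{u\preceq z}s_u(y)$ is the level of the deepest common ancestor of $z$ and $y$. We call $r$ the reward and write $r_\eta(z)=\sum_{u\preceq z}(W_u(\eta)-\tau)$ for its mean.

**One-Bit Feedback:** The learner knows a class $\mathcal F$ of at most $N$ classifiers $f:\mathcal X\to[K]$, where $N\ge2$. We write $L=\log N$. In round $t=1,\dots,T$, it sees $x_t$, chooses a node $z_t$, possibly at random, and observes only $s_{z_t}(y_t)$. We consider two settings.

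- In the *online* setting, the sequence $(x_t,y_t)$ is arbitrary and fixed in advance. The regret is
$$\max_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big[\ell_H^c(z_t,y_t)-\ell_H^c(f(x_t),y_t)\big].$$
- In the *batch* setting, the examples are i.i.d. and the nodes $z_t$ are unscored questions. The learner outputs a classifier $\hat f$. Its excess risk is $\mathbb E R(\hat f)-\min_{f\in\mathcal F}R(f)$, where $R$ is the $\ell_H^c$-risk.

Denote the minimax values by $\mathrm{Reg}$ and $\mathrm{Exc}$. They take the worst $(\mathcal X,\mathcal F)$, then the best learner, and then the worst data. The tree $H$ and the penalty $c$ are fixed.

**Learning from Partial Feedback:** Flat classification with accept/reject feedback goes back to Kakade et al. (2008). Exp4 has regret $O(\sqrt{KT\log N})$ there (Auer et al., 2002), and Erez et al. (2024a) showed that the minimax regret is $\widetilde\Theta(\min\{N+\sqrt T,\sqrt{KT\log N}\})$. Erez et al. (2024b) proved that $K$ enters the agnostic sample complexity only through an additive term. Hanneke et al. (2026) characterized the realizable case, and Hutton et al. (2026) studied PAC learning with more general queries. For a single edge, our model is apple tasting (Helmbold et al., 2000). For a path, it is a newsvendor problem with censored observations (cf. Huh and Rusmevichientong, 2009).

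Hu et al. (2019) investigated yes/no questions about superclasses empirically. Hierarchies of bandit arms have been used with a well-specified reward model (Sen et al., 2021) or with feedback along a whole path (Martin et al., 2022). Eldowa et al. (2026) showed that tree-structured similarity cannot in general be exploited from one-point feedback. Bounds that depend on the degree of a graph are known for stochastic unimodal bandits (Combes and Proutiere, 2014), and we borrow their idea of exploring the neighbors of the current best action. We know of no earlier bound for our problem that avoids a polynomial dependence on $K$ for arbitrary classifiers and data.

## 3 The Price of One-Bit Feedback

The price of the feedback is determined by the following quantity.

**Definition 1.** (Branching load) For a non-leaf node $v$, let $h_{v,1}\ge h_{v,2}\ge\cdots$ be the numbers $h_u$, $u\in C_v$, in decreasing order. The branching load of $H$ is
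$$B=\max_v\sum_{k=1}^{|C_v|}\frac{h_{v,k}}{\log(k+1)}.$$

This is a maximum over nodes, so $B\lesssim hD/\log(D+1)$ regardless of the size of the tree.

**Theorem 1.** (Minimax rates) For every tree $H$ and every $c\in[0,1)$,
$$\mathrm{Reg}\asymp\sqrt{\alpha(h^2+B)TL}+\alpha BL,\qquad \mathrm{Exc}\asymp h\sqrt{\frac{\alpha L}{T}}+\frac{\alpha BL}{T},\tag{2}$$
provided that
$$24\log(hT)\le L\le \alpha T/D.\tag{3}$$
If the full label is revealed in each round, the corresponding values are $\asymp h\sqrt{\alpha TL}$ and $\asymp h\sqrt{\alpha L/T}$. All four upper bounds hold without (3).

Theorem 1 combines Theorems 3 and 4 below.

Condition (3) asks that the class be at least polynomially large and that the horizon not be too short. Small classes behave differently even in the flat case, as the bound of Erez et al. (2024a) shows.

Two consequences hold in the range (3). In the batch setting, one bit per example achieves the full-label rate on every tree once $T\ge\alpha(B/h)^2L$. In the online setting, once $T\ge\alpha BL$, one-bit feedback multiplies the regret by $\Theta(1+\sqrt B/h)$. This factor is bounded exactly when $B=O(h^2)$.

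**Example 1.** (Complete trees) A complete $D$-ary tree with $D\ge2$ has $D^h$ leaves and $B\asymp hD/\log D$. The online price is therefore
$$\Theta\Big(\sqrt{1+\frac{D}{h\log D}}\Big).$$
For a star it is of order $\sqrt{K/\log K}$. For a binary tree with the same number of leaves it is a constant.

Theorem 1 remains true if the learner is told the deepest common ancestor of $z_t$ and $y_t$, since our lower bounds allow this richer feedback. If all labels lie at level $h$, the value of the loss reveals that ancestor by (1). Our upper bounds then hold under ordinary bandit feedback, where Exp4 gives $O(h\sqrt{KTL})$. On a complete binary tree, the improvement is a factor of order $2^{h/2}$.

## 4 Single-Node Regret Transfer Bound

For $c=0$, the conditional regret of the Log surrogate of Cao et al. (2024) is $\sum_u\mathrm{kl}(W_u(\eta),W_u(\hat\eta))$. One bit gives access to only one term of this sum. The following rule selects that term.

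**Definition 2.** (Sampling rule) Fix $\theta\ge h+16\alpha B$ and $\hat\eta\in\Delta^K$, and write $\hat W_u=W_u(\hat\eta)$. Starting at the root, move to a child with $\hat W_u\ge\tau$ as long as one exists. Call the final node $v$. List its children $u_1,u_2,\dots$ by decreasing $\hat W$, and let $\delta_k=\tau-\hat W_{u_k}>0$. Set
$$p(u_k)=\begin{cases}\dfrac1{16}\min\Big\{1,\dfrac{\alpha h}{\theta\delta_k}\Big\},&k\le7,\\[3mm]\dfrac{\alpha h_{u_k}}{\theta\log(k+1)},&k\ge8,\end{cases}$$
and put the remaining probability on $v$.

The rearrangement inequality gives $\sum_{k\ge8}p(u_k)\le\alpha B/\theta\le\frac1{16}$. Hence $p(v)\ge\frac12$. The rule reads only $O(hD)$ subtree probabilities.

**Theorem 2.** (Single-node regret transfer) Let $\eta\in\Delta^K$ and $J=\mathbb E_{z\sim p}\,\mathrm{kl}(W_z(\eta),\hat W_z)$. For every node $f$,
$$r_\eta(f)-r_\eta(v)\le\frac{2\alpha h^2}{\theta}+32\theta J,\tag{4}$$
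$$\max\Big\{r_\eta(f)-\mathbb E_{z\sim p}r_\eta(z),\ \ \tau-\mathbb E_{z\sim p}W_z(\eta)\Big\}\le\frac{\alpha(4h^2+B)}{\theta}+35\theta J.\tag{5}$$
Moreover, for every $\theta'\ge h$,
$$r_\eta(f)-r_\eta(v)\le\frac{2\alpha h^2}{\theta'}+5\theta'\,\mathrm{KL}(\eta\|\hat\eta).\tag{6}$$

Appendix A contains the proof.

The bound rests on $\tau\ge\frac12$. A distant label can beat $v$ only if $T_v$ has probability below $\tau$, or if some child subtree has probability above $\tau$. Either event can be detected next to $v$. Overlooking a child $u$ forfeits a reward of at most $\alpha h_u$, whereas testing it costs at most $1$. Finally, the $k$-th child has estimated probability at most $1/k$, so a true probability above $\frac12$ creates a divergence of order $\log k$. These observations account for the form of $B$.

For a well-specified model, Theorem 2 already reduces the task to one binary log-loss update per example.

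**Corollary 1.** Suppose that $y_t\sim\eta(x_t)$, given $x_t$ and the past. An online estimator supplies $\hat\eta_t\in\Delta^K$, and $z_t$ is drawn by Definition 2. Suppose that the estimator's expected total log loss on the observed bits exceeds that of $\eta$ by at most a known $E_T>0$. For a suitable $\theta$, the expected regret relative to the Bayes optimal classifier is
$$\lesssim\sqrt{\alpha(h^2+B)TE_T}+(h+\alpha B)E_T.$$

Indeed, the conditional excess log loss in a round equals $J$. It suffices to sum (5) with $\theta=h+16\alpha B+\sqrt{\alpha(h^2+B)T/E_T}$.

## 5 Learning without a Well-Specified Model

Inequality (5) bounds a decision-estimation coefficient (Foster et al., 2021), and Definition 2 is related to inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Since (5) holds on the whole simplex, duality can remove the probabilistic model. This step is known as exploration by optimization (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). We state the version that we need.

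**Lemma 1.** Consider a game with finitely many actions $a$ and labels $y$, and with feedback $\sigma(a,y)$. Before round $t$, the learner is shown payoff functions $\phi_{t,i}(a,y)$ for $i\in[M]$. Let $\gamma,\lambda>0$. Suppose that in each round, for every label distribution $\hat\eta$, there is a distribution $p$ on actions such that
$$\mathbb E_{a\sim p,\,y\sim\eta}\,\phi_{t,i}(a,y)\le\gamma+\lambda\,\mathbb E_{a\sim p}\mathrm{KL}\big(\sigma(a,\eta)\,\|\,\sigma(a,\hat\eta)\big)$$
for all $i$ and $\eta$. Here $\sigma(a,\eta)$ is the law of the feedback when $y\sim\eta$. Then some learner guarantees, for every label sequence and every $i$,
$$\mathbb E\sum_{t=1}^T\phi_{t,i}(a_t,y_t)\le2\gamma T+\lambda\log M.$$

A proof is included in Appendix B for completeness.

We apply the lemma with one payoff for each competing classifier and one for each accuracy constraint.

**Theorem 3.** (Upper bounds with an accuracy guarantee) The four upper bounds of Theorem 1 hold for all $T\ge1$ and $N\ge2$. Furthermore, let $\mathcal S$ be a finite family of subsets of $\mathcal X$, and put
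$$L'=\log(N+|\mathcal S|),\qquad \Gamma=\sqrt{\alpha(h^2+B)TL'}+\alpha BL'.$$
There is a one-bit learner that, on every sequence, has regret $\lesssim\Gamma$ and satisfies
$$\mathbb E\sum_{t:\,x_t\in S}\Big(\frac{1+c}{2}-s_{z_t}(y_t)\Big)\lesssim\Gamma\qquad\text{for all }S\in\mathcal S.\tag{7}$$

Appendix C contains the proof.

On a group that appears $T_S$ times, the expected accuracy of the predicted superclasses is thus at least $\frac{1+c}{2}-O(\Gamma/T_S)$. This holds even if every classifier in $\mathcal F$ is inaccurate. In each round, the learner solves a convex feasibility problem whose size is polynomial in $N$, $|\mathcal S|$ and $h$.

## 6 Matching Lower Bounds

We next show that no term in (2) can be improved on any tree.

**Theorem 4.** (Lower bounds) Assume (3). Even with full labels, the minimax regret is $\gtrsim h\sqrt{\alpha TL}$ and the minimax excess risk is $\gtrsim h\sqrt{\alpha L/T}$. With one-bit feedback, both lower bounds in (2) hold. They continue to hold if the deepest common ancestor of $z_t$ and $y_t$ is revealed.

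Appendix D contains the proof.

The main construction hides one reliable classifier among $N$ random ones. Each classifier usually predicts a node that attains $B$, and occasionally predicts a deep descendant. Only the hidden classifier is reliable when it does so. The learner must either pay for many rejected predictions or give up this gain.

Rarely informative examples also underlie the lower bound of Erez et al. (2024a), and planting an expert among random advice is a familiar device (e.g., Ito, 2024). To avoid losing logarithmic factors, we must control a learner that sees all recommendations and directs its questions at promising classifiers. We do this with a stopped likelihood ratio for each classifier.

## 7 The Role of the Generalized Metric

Our results use two features of the setting of Cao et al. (2024): intermediate labels can be predicted, and the threshold is at least $\frac12$. Neither can be dropped.

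**Theorem 5.** (Necessity)

(i) Let $H$ be the complete binary tree and let $\mathcal F$ consist of its $2^h$ constant leaf classifiers. Every one-bit learner that predicts only leaves has worst-case regret at least $\min\{T,2^{h-1}\}$.

(ii) For each $c\in[-1,0)$, there are a four-node tree and a class of two classifiers for which every one-bit learner has worst-case regret $\Omega_c(T^{2/3})$.

Appendix E contains the proof.

Part (i) covers every learner that follows some member of $\mathcal F$ in each round. In contrast, Theorem 3 gives $O(h^{3/2}\sqrt T+h^2)$ for the same class. Intermediate predictions are therefore needed for learning, even when the best classifier never makes one. Part (ii) shows that $c=0$ is the exact boundary for $\sqrt T$ regret on all trees.

## 8 Conclusion

In this paper, we determined the minimax rates of hierarchical classification when only the correctness of one superclass is observed per example. The number of labels is replaced by the branching load, and the accuracy constraint of the generalized metric can be maintained on arbitrary data. The upper bounds follow from a regret transfer bound for a single sampled node. Two questions remain open: the exact rates outside the range (3), and whether our agnostic rates can be attained with an optimization oracle for $\mathcal F$ in place of enumeration.

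## A Proof of Theorem 2

*Proof.* Write $W_z=W_z(\eta)$ and $J_z=\mathrm{kl}(W_z,\hat W_z)$. The rule gives positive probability to $v$ and to each child of $v$. If any of their $J_z$ is infinite, all claims are trivial, so assume that they are finite.

**Step 1: Two scalar inequalities.** The second derivative of $a\mapsto\mathrm{kl}(a,b)$ is at least $1/(1-a)$. Taylor's theorem gives
$$(W_z-\hat W_z)^2\le2J_z\max\{1-W_z,\,1-\hat W_z\}.\tag{8}$$
Solving this quadratic inequality when $W_z\le\hat W_z$ yields
$$(\hat W_z-W_z)_+\le\sqrt{2(1-\hat W_z)J_z}+2J_z.\tag{9}$$

Next, suppose that a child $u=u_k$ has $W_u=\tau+x$ with $x>0$. Then $x\le\alpha$, so $\frac{x}{x+\delta_k}\le\frac{\alpha}{\alpha+\delta_k}$. Inequality (8) reads $(x+\delta_k)^2\le2(\alpha+\delta_k)J_u$. Multiplying these two inequalities gives
$$x(x+\delta_k)\le2\alpha J_u.\tag{10}$$

**Step 2: Competitors outside $T_v$.** Let $f\notin T_v$, and cancel the common terms of $r_\eta(f)$ and $r_\eta(v)$.

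- A remaining node $u\preceq v$ contributes $\tau-W_u\le\tau-W_v$.
- A remaining node $u\preceq f$ has $T_u\cap T_v=\emptyset$. It contributes $W_u-\tau\le1-W_v-\tau\le\tau-W_v$, since $\tau\ge\frac12$.

There are at most $2h$ terms. Using $\hat W_v\ge\tau$, (9), AM–GM and $\theta\ge h$, we get
$$r_\eta(f)-r_\eta(v)\le2h(\tau-W_v)_+\le2h\sqrt{2\alpha J_v}+4hJ_v\le\frac{2\alpha h^2}{\theta}+5\theta J_v.\tag{11}$$
Since $p(v)\ge\frac12$, the last term is at most $10\theta J$.

**Step 3: Competitors below $v$.** Let $f\in T_u$ with $u=u_k$. Subtree probabilities do not increase along a downward path. Hence $r_\eta(f)-r_\eta(v)\le h_ux$ with $x=(W_u-\tau)_+$, and we may assume $x>0$. For every $k$, (10) gives
$$h_ux\le h\sqrt{2\alpha J_u}\le\frac{\alpha h^2}{2\theta}+\theta J_u.\tag{12}$$
There are three cases.

- If $k\le7$ and $p(u)=\frac1{16}$, the last term of (12) is at most $16\theta J$.
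- If $k\le7$ and $p(u)=\frac{\alpha h}{16\theta\delta_k}$, then (10) gives $h_ux\le2\alpha hJ_u/\delta_k=32\theta p(u)J_u$.
- If $k\ge8$, then $\hat W_u\le1/k$ and $W_u>\frac12$. Therefore
$$J_u\ge\tfrac12\log k-\log2\ge\tfrac16\log k\ge\tfrac17\log(k+1).$$
It follows that $h_ux\le\alpha h_u=\theta p(u)\log(k+1)\le7\theta p(u)J_u$.

Together with Step 2 and the trivial case $f=v$, this proves (4). Inequalities (11) and (12) hold with any $\theta'\ge h$ in place of $\theta$. Data processing gives $J_z\le\mathrm{KL}(\eta\|\hat\eta)$, which proves (6).

**Step 4: The cost of sampling.** Put $G=\sum_kp(u_k)(\tau-W_{u_k})$. The terms with $k\ge8$ sum to at most $\alpha B/\theta$. For $k\le7$, (9) and $\theta\ge1$ give
$$\tau-W_{u_k}\le\delta_k+\sqrt{2(\alpha+\delta_k)J_{u_k}}+2J_{u_k}\le2\delta_k+\frac{\alpha}{2\theta}+3\theta J_{u_k}.$$
For these $k$ we have $p(u_k)\delta_k\le\frac{\alpha h}{16\theta}$ and $p(u_k)\le\frac1{16}$. Thus
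$$G\le\frac{\alpha(2h^2+B)}{\theta}+3\theta J.$$

Since $r_\eta(v)-\mathbb E_pr_\eta(z)=G$, adding (4) bounds the first quantity in (5). The second quantity equals $p(v)(\tau-W_v)+G\le2h(\tau-W_v)_++G$, and (11) bounds it in the same way. □

## B Proof of Lemma 1

*Proof.* The learner maintains a positive probability vector $w$ on $[M]$, initially uniform. Fix a round and omit its index.

Consider the convex set of pairs $(p,Q)$ in which $p$ is a positive distribution on actions and, for every action $a$ and signal $b$, the vector $Q^{a,b}\in(0,\infty)^M$ has sum $p_a$. Define
$$F_{i,y}(p,Q)=\sum_a\Big[p_a\phi_i(a,y)+\lambda p_a\log\frac{p_aw_i}{Q_i^{a,\sigma(a,y)}}\Big].$$
These functions are finite and convex, because $(s,q)\mapsto s\log(s/q)$ is convex. We claim that some $(p,Q)$ satisfies
$$F_{i,y}(p,Q)<2\gamma\qquad\text{for all }i,y.\tag{13}$$

We use the theorem of Fan et al. (1957): if finitely many real convex functions on a convex set are never simultaneously negative, then some convex combination of them is nonnegative everywhere. So if (13) is infeasible, there is a random pair $(I,Y)$ with $\mathbb EF_{I,Y}\ge2\gamma$ everywhere.

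Let $\hat\eta$ be the law of $Y$, let $\eta^i$ be its law given $I=i$, and let $\nu$ be the law of $I$. Take the $p$ that the hypothesis provides for $\hat\eta$. Let $q^{a,b}$ be the law of $I$ given $\sigma(a,Y)=b$, chosen arbitrarily if this event has probability zero. For each $a$, Bayes' rule gives
$$\mathbb E\log\frac{q_I^{a,\sigma(a,Y)}}{w_I}=\mathbb E\,\mathrm{KL}\big(\sigma(a,\eta^I)\,\|\,\sigma(a,\hat\eta)\big)+\mathrm{KL}(\nu\|w).$$
Applying the hypothesis to each pair $(i,\eta^i)$ and averaging, we obtain
$$\sum_ap_a\,\mathbb E\Big[\phi_I(a,Y)-\lambda\log\frac{q_I^{a,\sigma(a,Y)}}{w_I}\Big]\le\gamma.$$
The left side is continuous at $(p,q)$, since $q_I^{a,\sigma(a,Y)}>0$ almost surely. Mix $p$ and each $q^{a,b}$ slightly with the uniform distribution, and put $Q^{a,b}=p_aq^{a,b}$. This gives a point of the domain with $\mathbb EF_{I,Y}<2\gamma$, a contradiction.

The learner solves (13), draws $a\sim p$, observes $b$, and replaces $w$ by $Q^{a,b}/p_a$. By (13),
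$$\mathbb E\,\phi_{t,i}(a_t,y_t)\le2\gamma+\lambda\,\mathbb E\log\frac{w_{t+1,i}}{w_{t,i}}.$$
Summing over $t$, with $w_{1,i}=1/M$ and $w_{T+1,i}\le1$, completes the proof. □

## C Proof of Theorem 3

*Proof.* **Online setting.** If $\alpha T<L'$, always predict the root. Every prediction is accepted, and the regret is at most $2\alpha hT\le2h\sqrt{\alpha TL'}$.

Otherwise, apply Lemma 1 with $\sigma(z,y)=s_z(y)$ and the payoffs
$$\phi_{t,f}(z,y)=r(f(x_t),y)-r(z,y),\qquad \phi_{t,S}(z,y)=\mathbb I(x_t\in S)\big(\tau-s_z(y)\big).$$
By (5), its hypothesis holds with $\gamma=\alpha(4h^2+B)/\theta$ and $\lambda=35\theta$. Choose
$$\theta=h+16\alpha B+\sqrt{\alpha(h^2+B)T/L'}.$$
Every expected cumulative payoff is then $\lesssim\Gamma+hL'\lesssim\Gamma$, since $L'\le\alpha T$. With (1), this proves the regret bound and (7). The choice $\mathcal S=\emptyset$ gives the bound on $\mathrm{Reg}$.

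**Batch setting.** As above, the root handles $\alpha T<L$. Otherwise, let an action be a pair $(z,o)$ consisting of a question and a prediction. Its feedback is $s_z(y)$, and its payoff for $f$ is $r(f(x_t),y)-r(o,y)$. Taking $z\sim p$ and $o=v$, inequality (4) verifies the hypothesis of Lemma 1 with $\gamma=2\alpha h^2/\theta$ and $\lambda=32\theta$.

The distribution of $o_t$ depends only on the current weights and on $(f(x_t))_{f\in\mathcal F}$. After fixing the random seed of round $t$, this defines a classifier $\hat f_t$ that is independent of $(x_t,y_t)$. Output $\hat f_t$ for a uniformly random $t$. Averaging the guarantee of Lemma 1 over the data bounds the excess risk by $2(2\gamma+\lambda L/T)$. The choice $\theta=h+16\alpha B+h\sqrt{\alpha T/L}$ gives the bound on $\mathrm{Exc}$.

**Full labels.** Repeat both arguments with feedback $y$ and the deterministic action $v$. Use (6) with $\theta'=h+h\sqrt{\alpha T/L}$.

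**Size of the program.** In round $t$, we may restrict $H$ to the union of the paths from the root to the nodes $f(x_t)$. This tree has at most $Nh+1$ nodes. Replacing a label by its deepest ancestor in this tree changes neither the rewards nor the bits of these nodes. The depth and branching load do not increase, and Appendix A uses $h$ and $B$ only as upper bounds. Thus (13) remains feasible and has polynomially many variables and constraints. □

## D Proof of Theorem 4

*Proof.* In each construction, we draw a data distribution from a prior and then draw i.i.d. examples. The class $\mathcal F$ contains the Bayes optimal classifier $f^*$. By conditioning on its random seed, we may take the learner to be deterministic.

Let $o_t$ be the scored prediction. It is $z_t$ in the online setting. In the batch setting it is $\hat f(x_{T+1})$, for a fresh example with index $t=T+1$. Put
$$e_t=\mathbb E\big[r(f^*(x_t),y_t)-r(o_t,y_t)\big].$$
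The learner's worst-case regret is at least $2\sum_{t\le T}e_t$, and its worst-case excess risk is at least $2e_{T+1}$.

Condition (3) gives $T\ge2L>1$. Hence $L\ge24\log2>16$ and $T>32$. It also gives $\alpha\ge L/T$ and $D\le T$.

### D.1 The terms that depend on the depth

Let $n=\lfloor\log_2N\rfloor$, let $x$ be uniform on $[n]$, and let $y^*$ be a node of level $h$. The class $\mathcal F$ consists of all maps from $[n]$ to $\{\text{root},y^*\}$. Put $\varepsilon=\frac18\sqrt{\alpha n/T}$, which is at most $\alpha/2$ by (3). Draw independent uniform signs $\omega_1,\dots,\omega_n$. Given $x=j$, the label is $y^*$ with probability $\tau+\omega_j\varepsilon$, and is the root otherwise.

Suppose that the path to the prediction at $x=j$ shares $g$ edges with the path to $y^*$. The loss in expected reward is at least $\varepsilon(h-g)$ if $\omega_j=1$, and at least $\varepsilon g$ if $\omega_j=-1$. Changing $\omega_j$ changes the law of at most $T$ fully labeled examples by a KL divergence of at most
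$$\frac Tn\,\mathrm{kl}(\tau+\varepsilon,\tau-\varepsilon)\le\frac Tn\cdot\frac{4\varepsilon^2}{(\tau-\varepsilon)(\alpha+\varepsilon)}\le\frac{16T\varepsilon^2}{n\alpha}=\frac14.$$
By Pinsker's inequality, the total variation distance is at most $\frac12$. Averaging over the signs gives $e_t\ge\varepsilon h/4$ for every scored round. This proves the two full-label lower bounds, which also apply to weaker feedback.

### D.2 The terms that depend on the branching load

**Step 1: Construction.** Let $v$ attain $B$, and let $u_1,\dots,u_m$ be its children. Choose a deepest node $a_k$ of each $T_{u_k}$, and put $a_0=v$. Define
$$B'=\frac{\sum_kh_{u_k}}{\log(m+1)},\qquad\rho=\frac1{8m},\qquad\pi=\frac{\kappa}{\log(m+1)}.$$
The parameter $\kappa>0$ will be chosen so that $m\pi\le\frac18$.

An input $x\in\{0,\dots,m\}^N$ has independent coordinates. Each coordinate equals a given $k\ge1$ with probability $\pi$, and is $0$ otherwise. The classifiers are $f_i(x)=a_{x_i}$. Draw $I$ uniformly from $[N]$, and generate labels as follows:

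- If $x_I\ne0$, the label is $a_{x_I}$.
- If $x_I=0$, the label is each of $a_1,\dots,a_m$ with probability $\rho$, and is $v$ otherwise.

By (1), $f^*=f_I$ is Bayes optimal.

Call round $t$ a *probe of $k$* if $z_t\in T_{u_k}$. In such a round, we reveal $b_t=\mathbb I(y_t=a_k)$. This determines the deepest common ancestor of $z_t$ and $y_t$, and hence the one-bit feedback. In any other round the feedback is uninformative, because $y_t\in T_v$ always. Let $\mathcal H_t$ consist of the inputs and revealed bits before round $t$. The input $x_t$ is independent of $(I,\mathcal H_t)$.

**Step 2: Stopped likelihood ratios.** In a null model, let the inputs have the same law and let every probe return an independent Bernoulli$(\rho)$ bit. Let $\Lambda_{t,i}$ be the likelihood ratio of $\mathcal H_t$ under $I=i$ relative to this model. A probe of $k$ multiplies $\Lambda_{t,i}$ by at most
$$1\ \text{ if }x_{t,i}=0,\qquad \frac1\rho\ \text{ if }x_{t,i}=k,\qquad \frac1{1-\rho}\ \text{ otherwise}.\tag{14}$$
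Put $Z_t=\frac1N\sum_i\Lambda_{t,i}$. The posterior probability of $I=i$ is $w_{t,i}=\Lambda_{t,i}/(NZ_t)$.

The probability of a history is $Z_t$ times its null probability. Summing over the histories at which $Z_t$ first falls below $\frac14$ gives
$$\Pr\big(Z_t<\tfrac14\text{ for some }t\le T+1\big)\le\tfrac14.\tag{15}$$

Define
$$A_t=\big\{i:\ \Lambda_{s,i}\le\sqrt N\text{ and }Z_s\ge\tfrac14\text{ for all }s\le t\big\},$$
and let $\mathcal E_t$ be the event $I\in A_t$. These events decrease with $t$, and $w_{t,i}\le4/\sqrt N$ for $i\in A_t$. Put
$$\mu_t=\sum_{i\in A_t}w_{t,i},\qquad\mu_{t,k}=\sum_{i\in A_t}w_{t,i}\mathbb I(x_{t,i}=k),\qquad\xi_t=\sum_{k=1}^m|\mu_{t,k}-\pi\mu_t|.$$
Given $(\mathcal H_t,x_t)$, the numbers $\mu_t$ and $\mu_{t,k}$ are the probabilities of $\mathcal E_t$ and of $\mathcal E_t\cap\{x_{t,I}=k\}$. Given only $\mathcal H_t$, the variable $\mu_{t,k}$ has mean $\pi\mu_t$ and variance at most $\sum_{i\in A_t}w_{t,i}^2\le4/\sqrt N$. Therefore (3) implies
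$$\mathbb E\xi_t\le2mN^{-1/4}\le\frac{2}{hT^5}.\tag{16}$$

**Step 3: The loss while $I$ is hidden.** Given $(I,\mathcal H_t,x_t)$, the expected reward of $f_I$ is at least that of $o_t$. Hence restricting the expectation in $e_t$ to $\mathcal E_t$ can only decrease it. We measure both rewards relative to $v$. For the hidden classifier,
$$\mathbb E\big[\mathbb I(\mathcal E_t)\big(r(f_I(x_t),y_t)-r(v,y_t)\big)\big]=\Pr(\mathcal E_t)\sum_k\pi\alpha h_{u_k}=\alpha\kappa B'\Pr(\mathcal E_t).$$

If $o_t$ is not strictly below $v$, then $r(o_t,y_t)\le\alpha\mathrm{Lev}(v)=r(v,y_t)$. Suppose instead that $o_t\in T_{u_k}$ lies $d\in[1,h]$ levels below $v$. Then
$$r(o_t,y_t)-r(v,y_t)\le d\big(\mathbb I(y_t=a_k)-\tau\big).$$
Multiply by $\mathbb I(\mathcal E_t)$ and condition on $(\mathcal H_t,x_t)$. Since $\pi+\rho\le\frac14$ and $\tau\ge\frac12$, the result is at most
$$d(\mu_{t,k}+\rho\mu_t-\tau\mu_t)\le-\tfrac14\mu_t+h\xi_t.$$
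Using (16), we conclude that
$$e_t\ge\alpha\kappa B'\Pr(\mathcal E_t)+\tfrac14\Pr(\mathcal E_t,\ o_t\text{ is strictly below }v)-2T^{-5}.\tag{17}$$

**Step 4: Exposing $I$ takes many probes.** Let $q_t=\sum_{s<t}\Pr(\mathcal E_s,\ \text{round }s\text{ is a probe})$. If round $s$ probes $k$, put
$$U_s=\mathbb I(x_{s,I}=k)\log(8m)+2\rho\,\mathbb I(x_{s,I}\notin\{0,k\}).$$
Put $U_s=0$ in other rounds. By (14), $\Lambda_{s+1,I}\le e^{U_s}\Lambda_{s,I}$. Since $\pi(\log(8m)+2\rho m)\le4\kappa$,
$$\mathbb E[\mathbb I(\mathcal E_s)U_s\mid\mathcal H_s,x_s]\le4\kappa\mu_s\,\mathbb I(\text{round }s\text{ is a probe})+\xi_s\log(8m).$$
With (16), this gives $\mathbb E\sum_{s<t}\mathbb I(\mathcal E_s)U_s\le4\kappa q_t+1$ for $t\le T+1$.

Suppose that $\mathcal E_t$ fails and the event in (15) does not occur. Then $\Lambda_{s,I}$ exceeds $\sqrt N$ for the first time at some $s\le t$, and $\mathcal E_1,\dots,\mathcal E_{s-1}$ all hold. So the nonnegative sum above exceeds $L/2$. Markov's inequality yields $\Pr(\mathcal E_t)\ge\frac34-\frac2L(4\kappa q_t+1)$. As $L>16$,
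$$q_{T+1}\le\frac{L}{64\kappa}\quad\Longrightarrow\quad\Pr(\mathcal E_t)\ge\frac12\ \text{ for all }t\le T+1.\tag{18}$$

**Step 5: Two choices of $\kappa$.** We have $1\le m/\log(m+1)\le\min\{B',2D\}$.

First take $\kappa=L/(64T)$. Then $m\pi\le2D\kappa\le\frac18$. The premise of (18) holds because $q_{T+1}\le T$. By (17), every scored round satisfies
$$e_t\ge\frac{\alpha B'L}{128T}-2T^{-5}\ge\frac{\alpha B'L}{256T},$$
where we used $\alpha\ge L/T$ and $L>16$. Thus $\mathrm{Reg}\gtrsim\alpha B'L$ and $\mathrm{Exc}\gtrsim\alpha B'L/T$.

Next, in the online setting, take $\kappa=\frac1{64}\sqrt{L/(\alpha B'T)}$. Then $m\pi\le\sqrt{2DB'}\,\kappa\le\frac18$ by (3). Put $V=\sqrt{\alpha B'TL}=L/(64\kappa)$, so that $V\ge L>16$. Since $o_t=z_t$, summing (17) gives
$$\sum_{t\le T}e_t\ge\alpha\kappa B'\sum_{t\le T}\Pr(\mathcal E_t)+\frac{q_{T+1}}4-2T^{-4}.$$
If $q_{T+1}>V$, the second term exceeds $V/4$. Otherwise, (18) makes the first term at least $V/128$. Hence $\mathrm{Reg}\gtrsim\sqrt{\alpha B'TL}$.

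**Step 6: From $B'$ to $B$.** In the sum defining $B$, the terms with $k+1\ge(m+1)^{1/3}$ total at most $3B'$. The other terms total at most $2hm^{1/3}$. Thus $B\le3B'+2hm^{1/3}$.

Now $2hm^{1/3}\le h^2+m^{2/3}\lesssim h^2+B'$, so $h^2+B\lesssim h^2+B'$. Also, $\alpha T\ge mL$ gives $\alpha hm^{1/3}L\le h\sqrt{\alpha TL}$, so
$$\alpha BL\lesssim\alpha B'L+h\sqrt{\alpha TL}.$$
Each expression in (2) is therefore at most a constant times the largest of the corresponding lower bounds from Section D.1 and Step 5. □

## E Proof of Theorem 5

*Proof.* (i) Draw one leaf uniformly and use it as the label in all rounds. A deterministic learner follows a fixed list of leaves until its first acceptance. It is therefore correct in round $t$ with probability at most $t/2^h$, which is at most $\frac12$ for $t\le2^{h-1}$. Each wrong leaf costs at least $2$ more than the correct one. Summing over rounds and averaging over the learner's randomness proves the claim.

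(ii) Let the root have children $a$ and $b$, and let $a$ have one child $a'$. The two classifiers constantly predict $a'$ and $b$. Put $\beta=|c|/7$ and $\varepsilon=\frac\beta2T^{-1/3}$. Consider i.i.d. labels from one of two distributions $P_\pm$:

| Node | root | $a$ | $a'$ | $b$ |
|---|---|---|---|---|
| Label probability | $2\beta\mp\varepsilon$ | $\beta\pm\varepsilon$ | $\tau+\beta$ | $\tau+3\beta$ |
| Acceptance probability | $1$ | $\tau+2\beta\pm\varepsilon$ | $\tau+\beta$ | $\tau+3\beta$ |
| Expected reward | $0$ | $2\beta\pm\varepsilon$ | $3\beta\pm\varepsilon$ | $3\beta$ |

Only the feedback at $a$ depends on the sign. Let $n_a$ be the expected number of times that $a$ is predicted under $P_+$. By the chain rule, the KL divergence between the two laws of the transcript is at most $C_cn_a\varepsilon^2$, for a constant $C_c$ depending only on $c$.

If $C_cn_a\varepsilon^2>\frac12$, the regret under $P_+$ is at least $2\beta n_a=\Omega_c(T^{2/3})$. Otherwise, the total variation distance is at most $\frac12$. Predicting anything but $a'$ loses reward at least $\varepsilon$ under $P_+$, and predicting $a'$ loses $\varepsilon$ under $P_-$. The two regrets then sum to at least $\varepsilon T=\Omega_c(T^{2/3})$. □
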